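# Setup Costs and Risk Aversion: When Are $(s,S)$ Policies Optimal?

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the finite horizon, single-item inventory problem when risk aversion applies to the total cost. Demands are independent, bounded and backordered, setup costs are nonincreasing over time, and there is no lead time or speculative motive. We ask whether an $(s,S)$ policy remains optimal if its parameters may depend on the manager's wealth. The answer turns on access to a financial market that is independent of demand. If the manager can make fair bets between periods, a wealth dependent $(s,S)$ ordering rule is optimal for every nondecreasing convex disutility. For disutilities that are bounded below, a Black–Scholes market has the same effect. Without a market, and with costs and demand distributions allowed to vary over time, such a rule is always optimal if and only if the disutility is affine or exponential. In that setting, every law invariant coherent risk measure other than the expectation and the essential supremum has a four period problem in which it is optimal to order at one initial stock but not at a lower one. For conditional-value-at-risk we give problems with constant costs, time varying demand distributions and a random initial stock in which, over an arbitrarily long range of integer stock levels, it is optimal to order exactly at the odd ones.

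**Key words:** inventory models, setup cost, $(s,S)$ policy, $k$-convexity, expected utility, coherent risk measures, conditional-value-at-risk

## 1 Introduction

Scarf's proof that $(s,S)$ policies are optimal [17] uses a property of expected cost that most risk averse criteria lack: money already spent has no bearing on the next decision. The known risk averse versions of his theorem keep this property. Ahmed, Çakmak and Shapiro [1] apply a coherent risk measure one period at a time and show that it preserves $k$-convexity; see [7] for related infinite horizon models. Chen, Sim, Simchi-Levi and Sun [6], following work of Bouakiz and Sobel [5] on basestock policies, obtain $(s,S)$ policies for exponential utilities, with or without a financial market.

A manager who is concerned with the distribution of the *total* cost must in general keep track of the cost incurred so far [3, 4], and basestock policies with fixed levels can fail for static min-max criteria [20]. When there is no setup cost, convexity still gives a basestock policy with wealth dependent levels for every concave utility [6]. The natural counterpart with a setup cost is an $(s,S)$ policy with wealth dependent parameters. That case is not settled in [6] and, as far as we know, has not been settled since. We settle it here for criteria that depend on the total cost. Unlike [6], we do not model pricing or intermediate consumption.

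We use two kinds of criteria for a bounded random cost $Z$. The first is $\mathbb{E}[u(Z)]$, where $u:\mathbb{R}\to\mathbb{R}$ is a *disutility*, that is, a nondecreasing, convex and nonconstant function. The second is a *law invariant coherent risk measure* [2, 10] on an atomless probability space. This is a real valued functional $\rho$ that depends only on the distribution of its argument and satisfies:

A1. $\rho[Z+Z']\le\rho[Z]+\rho[Z']$.

A2. $\rho[Z]\le\rho[Z']$ whenever $Z\le Z'$.

A3. $\rho[aZ+a']=a\rho[Z]+a'$ for $a\ge0$ and $a'\in\mathbb{R}$.

The two kinds are linked by the conditional-value-at-risk [15],

$$CVaR_\alpha[Z]:=\min_{\eta\in\mathbb{R}}\left\{\eta+(1-\alpha)^{-1}\mathbb{E}[Z-\eta]_+\right\},\qquad\alpha\in(0,1).\tag{1.1}$$

In this paper we show that there is exactly one obstruction to the $(s,S)$ structure under expected disutility. An order is an indivisible expense, so the value function need not be convex in the accumulated cost, and a risk averse manager may wish to gamble. In Section 2 we show that if she can make fair bets, then a wealth dependent $(s,S)$ rule is optimal for every disutility (Theorem 1). The bets are independent of demand and hedge nothing. That indivisibilities create a demand for lotteries, and that lotteries convexify, are old ideas in economics [13, 16]. The new point is that convexification in wealth alone restores a joint form of $k$-convexity in stock and wealth.

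In Section 3 we remove the market. With time varying data, the structure then survives only for affine and exponential disutilities (Theorem 2). Among law invariant coherent risk measures, only the expectation and the essential supremum guarantee even that the first order is a threshold function of the initial stock (Theorem 3). These exceptional criteria are familiar from characterizations of time consistency [9, 11, 18]. Those characterizations do not imply our results, since we let decisions depend on past costs, and without a setup cost none of our criteria would be excluded. Finally, for $CVaR_\alpha$ with a random initial stock, the optimal decision can alternate arbitrarily often even when all costs are constant (Theorem 4). Our counterexamples use demand distributions that change over time. We do not settle the problem without a market when demands are identically distributed.

## 2 The problem with a financial market

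### 2.1 The models

We follow the notation of [1]. Period $t\in\{0,\dots,T\}$ starts with stock $y_t$, which is raised at once to a chosen level $x_t\ge y_t$. Demand $D_t$ then arrives, and $y_{t+1}=x_t-D_t$. The demands are independent, nonnegative and bounded. The period costs

$$k_t\delta(x_t-y_t)+c_t(x_t-y_t)+h_t[x_t-D_t]_++b_t[D_t-x_t]_+,$$

where $\delta$ is the indicator of $(0,\infty)$. The final stock is credited at $c_{T+1}$ per unit. All coefficients are nonnegative and include any discount factors. We assume throughout that

$$k_0\ge\dots\ge k_T,\qquad \hat h_t:=h_t+c_t-c_{t+1}\ge0,\qquad \hat b_t:=b_t-c_t+c_{t+1}\ge0.\tag{2.1}$$

The last two conditions exclude speculation on the unit cost. Put

$$\Phi_t(x,d):=c_td+\hat h_t[x-d]_++\hat b_t[d-x]_+ .$$

This function is nonnegative, and is convex and Lipschitz in $x$.

Let $w_t$ be the *net loss* at the start of period $t$: all money lost so far, less the value $c_ty_t$ of the stock. Thus $-w_t$ is wealth, and

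$$w_{t+1}=w_t+k_t\delta(x_t-y_t)+\Phi_t(x_t,D_t)+B_t,\tag{2.2}$$

where $B_t$ is the loss on a financial trade. The total cost is $Z:=w_{T+1}$. The initial state $(y_0,w_0)$ is observed. It is either deterministic or finitely valued and independent of all other randomness.

The *market* in period $t$ is a pair $(\zeta_t,\nu_t)$ of independent random variables, where $\zeta_t>0$, $\mathbb{E}\zeta_t=1$, and $\nu_t$ is uniform on $[0,1]$. These pairs are independent of each other and of the demands. After seeing $D_t$, and before seeing $(\zeta_t,\nu_t)$, the manager selects $B_t$ from the linear space

$$\mathcal{B}_t:=\{B:\ B\text{ is a bounded function of }(\zeta_t,\nu_t),\ \mathbb{E}[\zeta_tB]=0\}.$$

The market is *fair* if $\zeta_t\equiv1$ for all $t$. A Black–Scholes market that is independent of demand, with prices in discounted units, is another example. There $\zeta_t$ is the state price density over the trading interval, $\nu_t$ encodes the Brownian bridge over that interval, and every member of $\mathcal{B}_t$ can be replicated. In the model *without a market*, $B_t\equiv0$.

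Policies are Borel and nonanticipative, with bounded levels and trades. The dynamic programming equations for minimizing $\mathbb{E}[u(Z)]$ are $V_{T+1}(y,w):=u(w)$ and

$$U_{t+1}(y,w):=\inf_{B\in\mathcal{B}_t}\mathbb{E}\big[V_{t+1}(y,w+B)\big],\tag{2.3}$$

$$\Lambda_t(x,w):=\mathbb{E}\big[U_{t+1}(x-D_t,\,w+\Phi_t(x,D_t))\big],\tag{2.4}$$

$$V_t(y,w):=\min_{x\ge y}\Lambda_t\big(x,\,w+k_t\delta(x-y)\big).\tag{2.5}$$

Without a market, (2.3) is replaced by $U_{t+1}:=V_{t+1}$. A *wealth dependent $(s,S)$ rule* is given by functions $-\infty\le s_t(w)\le S_t(w)<\infty$ and prescribes

$$x_t=\begin{cases}S_t(w_t),&\text{if }y_t<s_t(w_t),\\ y_t,&\text{otherwise.}\end{cases}\tag{2.6}$$

### 2.2 Optimal policy structure

**Theorem 1** *Let $u$ be a disutility. Suppose that a market is available, and that either the market is fair or $u$ is bounded below. Then there is a wealth dependent $(s,S)$ rule that attains the minimum in* (2.5) *for all $t$, $y$ and $w$. The infimum of $\mathbb{E}[u(Z)]$ over all policies is $\mathbb{E}[V_0(y_0,w_0)]$, and it is unchanged if orders are required to follow this rule.*

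We do not claim that the infimum over trades is attained. The ordering rule, however, is exact and is the same for all initial states.

We shall need three lemmas. Let

$$\bar V_t(y,w):=\inf\big\{\mathbb{E}[V_t(y,w+B)]:\ \mathbb{E}B=0,\ B\text{ takes at most two values}\big\}.$$

By Carathéodory's theorem, $\bar V_t(y,\cdot)$ is the convex envelope of $V_t(y,\cdot)$. Let $\bar d_t$ be the sum of the upper bounds of $D_t,\dots,D_T$, with $\bar d_{T+1}:=0$.

**Lemma 1** *Under the assumptions of Theorem 1, the functions $V_t$, $U_t$ and $\Lambda_t$ are finite, continuous and nondecreasing in $w$. In their first argument they are nonincreasing on $(-\infty,0]$ and nondecreasing on $[\bar d_t,\infty)$. The minimum in* (2.5) *is attained, and*

$$U_{t+1}(y,w)=\inf_{B\in\mathcal{B}_t}\mathbb{E}\big[\bar V_{t+1}(y,w+B)\big].\tag{2.7}$$

**Proof.** Let $\ell:=u$ if the market is fair, and $\ell:=\inf u$ otherwise. We use backward induction, and show in addition that each function $F$ in question satisfies, for some constant $C$,

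$$\ell(w)\le F(y,w)\le F(y',\,w+C|y-y'|)\quad\text{for all }y,y',w.\tag{2.8}$$

Given (2.8), continuity in $w$ implies joint continuity. All the properties hold for $V_{T+1}$. Suppose that they hold for $V_{t+1}$.

The function $\bar V_{t+1}(y,\cdot)$ is convex and lies between $\ell$ and $V_{t+1}(y,\cdot)$, so it is continuous. The inequality "$\ge$" in (2.7) is clear. For the converse, fix $y$, $w$, $B$ and $\varepsilon>0$. By continuity, the range of $w+B$ can be divided into finitely many intervals, on each of which a single two-point bet is $\varepsilon$-optimal in the definition of $\bar V_{t+1}$. Split $\nu_t$ into two independent uniform variables. Use the first to generate $B$ and the second to generate the appropriate bet. The sum of the two is in $\mathcal{B}_t$, and (2.7) follows.

By (2.7), $U_{t+1}$ is convex in $w$. It inherits the monotonicity properties and (2.8) from $V_{t+1}$; in the fair case the lower bound uses Jensen's inequality. Hence it is finite and continuous. The same properties pass to $\Lambda_t$, since $\Phi_t(\cdot,d)$ is nonnegative, Lipschitz, nonincreasing up to $d$ and nondecreasing afterwards. Finally,

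$$V_t(y,w)=\min\Big\{\Lambda_t(y,w),\ \min_{y\le x\le\max\{y,\bar d_t\}}\Lambda_t(x,w+k_t)\Big\}.$$

This gives attainment, continuity, monotonicity in $w$ and the lower bound. The inner minimum is constant for $y\le0$, and $V_t=\Lambda_t$ for $y\ge\bar d_t$. The upper bound in (2.8) follows by ordering the same quantity at $y$ as at $y'$. ■

For points $a^0,a^1$ write $a^\lambda:=(1-\lambda)a^0+\lambda a^1$. We call a function $F(y,w)$ *jointly $k$-convex* if it is nondecreasing in $w$ and

$$F(y^\lambda,w^\lambda)\le(1-\lambda)F(y^0,w^0)+\lambda F(y^1,w^1+k)\tag{2.9}$$

for all $y^0\le y^1$, all $w^0,w^1$ and all $\lambda\in[0,1]$. For $F(y,w)=w+f(y)$ this is Scarf's $k$-convexity of $f$. In contrast with the multivariate notion of [8], the setup cost enters the argument of $F$ and not its value. The property is retained when $k$ is increased.

The next lemma is the main step.

**Lemma 2** *If $\Lambda_t$ is jointly $k_t$-convex, then so is $\bar V_t$.*

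**Proof.** We drop the index $t$. Monotonicity in $w$ is clear, and it gives (2.9) for $\lambda\in\{0,1\}$. Fix $y^0\le y^1$, $w^0$, $w^1$ and $\lambda\in(0,1)$. Put

$$y:=y^\lambda,\qquad a^0:=V(y^0,w^0),\qquad a^1:=V(y^1,w^1+k).$$

Let $x^0\ge y^0$ and $x^1\ge y^1$ be optimal levels in these two states. Then $\Lambda(x^0,w^0)\le a^0$ and $\Lambda(x^1,w^1+k)\le a^1$. Since $x^1\ge y$,

$$V(y,w^1)\le a^1.\tag{2.10}$$

We claim that for some $\mu\in[0,\lambda]$,

$$V(y,w^\mu)\le a^\mu.\tag{2.11}$$

If $x^0\ge y$, the level $x^0$ can be reached from $y$ at no greater setup cost than from $y^0$, so $\mu=0$ will do. If $x^0<y$, then $x^\lambda\ge y$ shows that $y=x^\mu$ for some $\mu\in(0,\lambda]$. In that case

$$V(y,w^\mu)\le\Lambda(x^\mu,w^\mu)\le(1-\mu)\Lambda(x^0,w^0)+\mu\Lambda(x^1,w^1+k)\le a^\mu.$$

The function $\tau\mapsto\bar V(y,w^\tau)-a^\tau$ is convex. By (2.10) and (2.11) it is nonpositive at $1$ and at $\mu$, and hence at $\lambda$. Thus

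$$\bar V(y^\lambda,w^\lambda)\le(1-\lambda)V(y^0,w^0)+\lambda V(y^1,w^1+k).$$

Now replace $w^0$ and $w^1$ by $w^0+B^0$ and $w^1+B^1$, where $B^0$ and $B^1$ are two-point variables with mean zero. Take expectations, apply Jensen's inequality on the left, and take the infimum over $B^0$ and $B^1$ on the right. The result is (2.9) for $\bar V$. ■

**Lemma 3** *If $\Lambda_t$ is jointly $k_t$-convex, then a Borel rule of the form* (2.6) *attains the minimum in* (2.5).

**Proof.** We again drop $t$, and fix $w$. By Lemma 1, $\Lambda(\cdot,w+k)$ attains its global minimum $m$ in $[0,\bar d]$. Let $S$ be its smallest minimizer in that interval. Note that $\Lambda(S,w)\le m$.

Suppose that $y^0\le S$ and $\Lambda(y^0,w)\le m$. Then (2.9) with $y^1=S$ and $w^0=w^1=w$ gives $\Lambda(y,w)\le m$ on $[y^0,S]$. So $\{y\le S:\Lambda(y,w)\le m\}$ is a closed interval with right endpoint $S$. Let $s\ge-\infty$ be its left endpoint. It is optimal to order up to $S$ when $y<s$, and not to order when $s\le y\le S$.

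If $S<y<x$, then for a suitable $\lambda$,

$$\Lambda(y,w)\le(1-\lambda)\Lambda(S,w)+\lambda\Lambda(x,w+k)\le\Lambda(x,w+k).$$

Hence it is also optimal not to order when $y>S$.

The rule is Borel because $S(w)$ is lower semicontinuous, $m(w)$ is continuous, and the ordering set is $\{(y,w):y<S(w),\ \Lambda(y,w)>m(w)\}$. ■

**Proof of Theorem 1.** The function $\bar V_{T+1}=u$ is jointly $0$-convex. Suppose that $\bar V_{t+1}$ is jointly $k_t$-convex. For $B^0,B^1\in\mathcal{B}_t$, apply (2.9) at the net losses $w^0+B^0$ and $w^1+B^1$ and take expectations. Since $B^\lambda\in\mathcal{B}_t$, formula (2.7) shows that $U_{t+1}$ is jointly $k_t$-convex. So is $\Lambda_t$, because $\Phi_t$ is convex in $x$ and $U_{t+1}$ is nondecreasing in $w$. By Lemma 2, $\bar V_t$ is jointly $k_t$-convex, and the induction continues since $k_{t-1}\ge k_t$. Lemma 3 now gives the rule.

Successive conditioning in (2.3)–(2.5) shows that every policy has $\mathbb{E}[u(Z)]\ge\mathbb{E}[V_0(y_0,w_0)]$. Conversely, by continuity, every compact set of states can be divided into finitely many Borel sets, on each of which a single trade is $\varepsilon$-optimal in (2.3). Use such trades together with the rule. The states then stay bounded, and $\mathbb{E}[u(Z)]\le\mathbb{E}[V_0(y_0,w_0)]+(T+1)\varepsilon$. ■

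In a fair market, (2.7) and Jensen's inequality give $U_{t+1}=\bar V_{t+1}$. If the value functions without a market are already convex in $w$, the two recursions therefore coincide. We have the following result.

**Corollary 1.1** *Consider the model without a market. If $V_t(y,\cdot)$ is convex for all $y$ and all $t\ge1$, then a wealth dependent $(s,S)$ rule is optimal.*

### 2.3 Coherent risk measures

**Corollary 1.2** *Suppose that a fair market is available, and fix the distribution of the initial state.*

(i) *Let $s_t,S_t$ be given by Theorem 1 for $u(z)=[z]_+$. For each $\alpha\in(0,1)$ there is $\eta\in\mathbb{R}$ such that the infimum of $CVaR_\alpha[Z]$ is unchanged if orders must follow the rule with parameters $s_t(w-\eta)$ and $S_t(w-\eta)$.*

(ii) *Let $\rho$ be a law invariant coherent risk measure that is finite on all integrable random variables. Then the value of $\rho$ under any policy can be matched, up to an arbitrarily small excess, by an initial random choice among finitely many policies, each of which orders by the rule of Theorem 1 for some disutility.*

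**Proof.** (i) By (1.1) and Theorem 1, the optimal value is the infimum over $\eta$ of

$$\eta+(1-\alpha)^{-1}\mathbb{E}[V_0(y_0,w_0-\eta)].$$

This function is continuous, and it is coercive because $V_0(y,w)\ge[w]_+$. Take a minimizer and apply Theorem 1.

(ii) Let $Z$ be the cost of the given policy. Cover its range by a grid $z_1<\dots<z_n$ of mesh at most $\varepsilon$. Every convex combination of the functions $[\,\cdot-z_i]_+$ is a disutility. By Theorem 1 and the minimax theorem on the simplex of weights, some mixture of the stated kind has a cost $Z'$ with

$$\mathbb{E}[Z'-z_i]_+\le\mathbb{E}[Z-z_i]_++\varepsilon,\qquad i=1,\dots,n.$$

Using in (1.1) the first grid point at or above an $\alpha$-quantile of $Z$, we get

$$CVaR_\alpha[Z']\le CVaR_\alpha[Z]+\varepsilon+\varepsilon/(1-\alpha).$$

This also holds for $CVaR_0:=\mathbb{E}$. By Kusuoka's representation ([10], [19, Section 6.3.4]), $\rho$ is the supremum of $\int CVaR_\alpha\,d\mu(\alpha)$ over a set of probability measures $\mu$ on $[0,1)$. The dual set of $\rho$ is bounded in $L_\infty$, so $\int(1-\alpha)^{-1}d\mu(\alpha)\le C$ uniformly over this set. Hence $\rho[Z']\le\rho[Z]+(1+C)\varepsilon$. ■

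## 3 The problem without a financial market

From now on $B_t\equiv0$. The problems constructed below have finitely valued demands, and optimal policies exist for them. Indeed, a policy is then a finite vector, the cost is lower semicontinuous, and ordering above $\bar d_t$ is never useful.

### 3.1 A four period construction

We first build a problem in which the manager, after the first demand, chooses between a sure payment and a prescribed lottery.

Let $\xi$ be a Bernoulli variable with parameter $p\in(0,1)$, and let $Y$ be finitely valued and independent of $\xi$. Let $J$ be a law invariant, monotone criterion that is continuous in the supremum norm and satisfies $J[k\xi+a]\to\infty$ as $k\to\infty$, for every constant $a$. Fix $w\in\mathbb{R}$, $d>0$ and first period coefficients $c_0,h_0,b_0$ satisfying (2.1) with $c_1=0$. Define

$$g(x):=\min_A J\big[w+\Phi_0(x,d\xi)+Y\mathbf{1}_A\big],\tag{3.1}$$

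where $A$ ranges over the four events determined by $\xi$.

**Lemma 4** *Suppose that for some $\varepsilon>0$,*

$$g(0)<g(d+\varepsilon)<g(\varepsilon).\tag{3.2}$$

*Then there are a four period problem, an initial net loss $w_0$ and a number $m\in(g(0),g(\varepsilon))$ with the following property. For both $y_0=0$ and $y_0=\varepsilon$, the best value of $J[Z]$ is $g(y_0)$ if no order is placed in period $0$, and is $m$ if an order is placed. The problem has a constant setup cost, finitely valued demands, the given first period coefficients, and $c_t=0$ for $t\ge1$.*

**Proof.** Choose $k>\|Y\|_\infty$ such that $J[w+k\xi-\|Y\|_\infty]>g(\varepsilon)$. By continuity, choose $\sigma>\varepsilon$ and $h_1\in(0,1]$ such that

$$\min_A J\big[w+\Phi_0(d+\sigma,d\xi)+h_1d+Y\mathbf{1}_A\big]<g(\varepsilon).\tag{3.3}$$

Choose $M>d$ with $h_1M\ge6k$. Let the setup cost be $k$, let $w_0:=w-3k$ and $D_0:=d\xi$, and specify the other periods by Table 1.

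Table 1: Periods 1 to 3

| $t$ | $D_t$ | $h_t$ | $b_t$ |
|---|---|---|---|
| 1 | $\sigma$ | $h_1$ | $k/(\sigma-\varepsilon)$ |
| 2 | $M$ | $1$ | $1$ |
| 3 | $k+Y$ | $0$ | $1$ |

The levels $x_1,x_2,x_3$ are functions of $\xi$. We claim that the cost $\Gamma$ of periods 1 to 3 satisfies, for some event $A$ determined by $\xi$,

$$\Gamma\ge2k+k\mathbf{1}_{\{y_1\le\varepsilon\}}+Y\mathbf{1}_A.\tag{3.4}$$

Fix the value of $\xi$. If $x_1\ge\sigma+M/2$, the holding cost of period 1 is at least $3k$. If $x_1<\sigma+M/2$ and there is no order in period 2, the backorder cost of period 2 is at least $3k$. In these two cases we leave this value of $\xi$ out of $A$.

In the remaining case period 2 costs at least $k+[y_3]_+$. Period 3 costs at least $k$ if an order is placed, and at least $k+Y-[y_3]_+$ if not. We put this value of $\xi$ in $A$ when no order is placed in period 3. If $y_1\le\varepsilon$, period 1 costs at least $k$, through either a setup or backorders. This proves (3.4).

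Conversely, the manager can order up to $\sigma$ in period 1 if $y_1<\sigma$, order up to $M$ in period 2, and in period 3 order up to $\max D_3$ outside $A$ and nothing on $A$. For any $A$, this gives equality in (3.4) when $y_1\le\varepsilon$, and exceeds the bound by at most $h_1d$ when $y_1\in[\sigma,\sigma+d]$.

Now $Z=w-3k+k\delta(x_0-y_0)+\Phi_0(x_0,D_0)+\Gamma$. If there is no order in period 0, then $y_1\le\varepsilon$ and the best value is $g(y_0)$. For an order in period 0 we have three facts.

- If $x_0<d+\varepsilon$, then $y_1\le\varepsilon$ when $\xi=1$. So $Z\ge w+k\xi-\|Y\|_\infty$, and the value exceeds $g(\varepsilon)$.
- If $x_0\ge d+\varepsilon$, the value is at least $g(d+\varepsilon)$, since $\Phi_0(\cdot,D_0)$ is nondecreasing on $[d,\infty)$.
- If $x_0=d+\sigma$, a value below $g(\varepsilon)$ is achievable, by (3.3).

The best value $m$ with an order is therefore the same for both initial stocks, and $g(d+\varepsilon)\le m<g(\varepsilon)$. ■

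### 3.2 Expected disutility

**Theorem 2** *For a disutility $u$, in the model without a market, the following are equivalent.*

(i) *In every problem, some wealth dependent $(s,S)$ rule minimizes $\mathbb{E}[u(Z)]$.*

(ii) *The same holds in every five period problem with a constant setup cost, zero unit costs, finitely valued demands and a deterministic initial state.*

(iii) *Either $u$ is affine, or $u(z)=ae^{\theta z}+a'$ with $a,\theta>0$.*

**Proof.** Under (iii), backward induction shows that $V_t(y,\cdot)$ is affine or has the form $a_t(y)e^{\theta w}+a'$ with $a_t(y)>0$. Corollary 1.1 gives (i). Clearly (i) implies (ii). Assume (ii). We derive (iii) in three steps.

*Step 1: (3.2) cannot hold with $J=\mathbb{E}[u(\cdot)]$ and $c_0=0$.* Suppose that it does. In front of the problem of Lemma 4, insert a period with setup cost $k$ and no other costs. Let its initial stock be $\varepsilon$, and let its demand be $0$ or $\varepsilon$ with equal probabilities.

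An order in the new period leaves a positive stock and a net loss of $w_0+k$, so it yields a value of at least $m$. Placing no order yields $(g(0)+m)/2<m$. Thus every optimal policy reaches both $(0,w_0)$ and $(\varepsilon,w_0)$. It orders in the second state and not in the first. No rule (2.6) does this.

*Step 2: for every finitely valued $Y$, the function*

$$v(z):=\min\{u(z),\ \mathbb{E}[u(z+Y)]\}$$

*is convex.* This function is nondecreasing and locally Lipschitz. Suppose that it is not convex. Then for some $a$ the chord slope $(v(z)-v(a))/(z-a)$ fails to be nondecreasing in $z>a$. Hence there is a point of differentiability $z>a$ whose tangent line $l$ satisfies $v(a)<l(a)$.

Between $a$ and the next zero of $v-l$, there is a point of differentiability $w$ with $v(w)<l(w)$ and $v'(w)>v'(z)\ge0$. With $b:=z-w$ we obtain

$$v'(w)>0,\qquad \Delta:=v(w+b)-v(w)>b\,v'(w+b)\ge0.\tag{3.5}$$

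In (3.1) take $d=1$, $c_0=0$, $b_0=b$ and $h_0=h>0$. For $0<\varepsilon<1$,

$$\begin{aligned}g(0)&=(1-p)\,v(w)+p\,v(w+b),\\ g(\varepsilon)&=(1-p)\,v(w+h\varepsilon)+p\,v(w+b-b\varepsilon),\\ g(1+\varepsilon)&=(1-p)\,v(w+h+h\varepsilon)+p\,v(w+h\varepsilon).\end{aligned}$$

Put

$$\begin{aligned}F_1&:=v(w+h+h\varepsilon)-v(w),&G_1&:=v(w+b)-v(w+h\varepsilon),\\ F_2&:=v(w+h+h\varepsilon)-v(w+h\varepsilon),&G_2&:=v(w+b-b\varepsilon)-v(w+h\varepsilon).\end{aligned}$$

For small $\varepsilon$ both $G_i$ are positive, and (3.2) reads $F_2/G_2<p/(1-p)<F_1/G_1$. As $\varepsilon\downarrow0$,

$$F_1G_2-F_2G_1=\varepsilon\Big[\Delta\,h\,v'(w)-\big(v(w+h)-v(w)\big)\,b\,v'(w+b)\Big]+o(\varepsilon).$$

As $h\downarrow0$, the bracket equals $h\,v'(w)\big(\Delta-b\,v'(w+b)\big)+o(h)$, which is positive by (3.5). Choosing first $h$, then $\varepsilon$, and then $p$, we obtain (3.2). This contradicts Step 1.

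*Step 3: $u$ is affine or exponential.* This is a nonsmooth form of the classical characterization of constant absolute risk aversion [14]. Let $z_1<z_2<z_3$ be points of differentiability of $u$ with $u(z_1)<u(z_2)<u(z_3)$. Choose $Y$ so that $z_2+Y\in\{z_1,z_3\}$ and $\mathbb{E}[u(z_2+Y)]=u(z_2)$.

The two functions defining $v$ agree at $z_2$ and are differentiable there. Their minimum is convex, so their derivatives agree as well:

$$\mathbb{E}[u'(z_2+Y)]=u'(z_2).$$

Thus the three points $(u(z_i),u'(z_i))$ are collinear. Two distinct points of differentiability with the same value of $u$ both minimize $u$, so both have $u'=0$. It follows that $u'=\theta u+\beta$ at all points of differentiability, for some constants $\theta$ and $\beta$. Since $u$ is locally absolutely continuous, it solves this differential equation on $\mathbb{R}$. The solutions that are disutilities are those in (iii). ■

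The two states in Step 1 are reached with identical histories of costs and orders. Letting the thresholds depend on those entire histories would therefore not help.

### 3.3 Coherent risk measures

For a coherent risk measure, a deterministic initial net loss has no effect on decisions. Without setup costs, the optimal value given $x_0$ is convex in $x_0$, so the first order follows a basestock rule as a function of $y_0$. With a setup cost the situation is as follows.

**Theorem 3** *Let $\rho$ be a law invariant coherent risk measure, and consider the minimization of $\rho[Z]$ without a market.*

(i) *If $\rho$ is the expectation or the essential supremum, then in every problem a single $(s,S)$ rule, independent of wealth, is optimal for all initial states.*

(ii) *For every other $\rho$ there are a four period problem, with a constant setup cost and finitely valued demands, and $\varepsilon>0$, such that every optimal policy orders in period $0$ when $y_0=\varepsilon$, and none does when $y_0=0$.*

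**Proof.** Part (i) is known. For independent demands both criteria agree with their nested versions, which are treated in [17] and [1, Theorem 5]. It also follows from the argument of Section 2.2 with $\rho$ in place of $\mathbb{E}$ in (2.4), since then $V_t(y,w)=w+V_t(y,0)$.

For (ii), suppose that no such problem exists. Let $\xi$ be a fair coin with values $0$ and $1$, and put $r:=\rho[\xi]$. Since $\rho[\xi]+\rho[1-\xi]\ge1$, we have $1/2\le r\le1$. So Lemma 4 applies to $J=\rho$, and (3.2) never holds.

*Step 1.* We show that

$$\rho[z\xi+Y\mathbf{1}_A]\ge zr\tag{3.6}$$

for all $z>0$, all events $A$ determined by $\xi$, and all finitely valued $Y$ that are independent of $\xi$ and have $\rho[Y]\ge0$.

By continuity we may assume $\rho[Y]>0$. Let $f(z):=\min_A\rho[z\xi+Y\mathbf{1}_A]$. By subadditivity and law invariance, $\rho[Y\mathbf{1}_A]\ge\rho[Y]/2$ for nonempty $A$. Consequently $0\le f(z)\le z$ for $z\ge0$, and $f(z)=zr$ for small $z\ge0$.

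Take $w=0$, $c_0=c\in(0,1)$, $h_0=0$ and $b_0=1$, so that $\Phi_0(x,D)=cx+[D-x]_+$. For $0<\varepsilon<d$,

$$g(0)=f(d),\qquad g(d+\varepsilon)=c(d+\varepsilon),\qquad g(\varepsilon)=c\varepsilon+f(d-\varepsilon).\tag{3.7}$$

Thus (3.2) reads $f(d)/(d+\varepsilon)<c<f(d-\varepsilon)/d$. Any such $c$ lies in $(0,1)$, so none can exist. In terms of $\varphi(z):=f(z)/z$, this says that

$$\varphi(d)\ge(1-\varepsilon^2/d^2)\,\varphi(d-\varepsilon).$$

Apply this inequality along $n$ equal steps from $z$ to $z'>z$, and let $n\to\infty$. The product of the factors tends to one, so $\varphi(z')\ge\varphi(z)$. Since $\varphi=r$ near zero, (3.6) follows.

*Step 2.* Use (3.6) with $z=1$, with $A$ the whole space, and with $Y-\rho[Y]$ in place of $Y$. Together with subadditivity this gives $\rho[Y+\xi]=\rho[Y]+r$. By iteration,

$$\rho[Y+\xi_1+\dots+\xi_n]=\rho[Y]+nr\tag{3.8}$$

for independent fair coins $\xi_i$ that are independent of $Y$. (Functionals that are additive for all independent risks are classified in [12]. Here we argue directly.)

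Suppose that $r<1$, and let $\xi'$ be another independent fair coin. Use (3.6) with $z=1-r$, $Y=\xi'-r$ and $A=\{\xi=0\}$. The random variable on the left is $1-r-\mathbf{1}_E$, where $E:=\{\xi=\xi'=0\}$. Hence

$$\rho[-\mathbf{1}_E]\ge-(1-r)^2.\tag{3.9}$$

*Step 3.* We show that $r\in\{1/2,1\}$. Let $r<1$, and consider the $2^{n+2}$ equally likely outcomes of $(\xi,\xi',\xi_1,\dots,\xi_n)$. On this finite space $\rho$ is the maximum of expectations over a set $\mathcal{A}$ of probability measures [2]. Let $Q\in\mathcal{A}$ attain the maximum for $-\mathbf{1}_E+\sum_i\xi_i$. By (3.8), $Q$ attains the maximum for each summand. Therefore

$$Q(E)\le(1-r)^2,\qquad Q(\xi_i=1)=r\quad\text{for all }i.$$

By law invariance, no event containing half of the outcomes has $Q$-probability above $r$. Thus each event $\{\xi_i=1\}$ consists of $2^{n+1}$ outcomes of largest $Q$-mass. Every outcome in it is at least as heavy as the average outcome in its complement, and that average is $(1-r)/2^{n+1}$. The event $E$ contains $2^n-1$ outcomes with some $\xi_i=1$, so

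$$(1-r)^2\ge Q(E)\ge(2^n-1)(1-r)/2^{n+1}.$$

Letting $n\to\infty$ gives $r\le1/2$.

*Step 4.* Suppose that $r=1/2$. On a space of $2^n$ equally likely outcomes, every $Q\in\mathcal{A}$ gives probability exactly $1/2$ to every event containing half of the outcomes. Hence $Q$ is uniform, and $\rho=\mathbb{E}$ on this space. Any bounded quantile function lies between two dyadic step functions with arbitrarily close integrals. By monotonicity, $\rho=\mathbb{E}$ in general.

Suppose that $r=1$. By (3.8), $\rho[\sum_i\xi_i]=n$, so some $Q\in\mathcal{A}$ is concentrated on $\{\xi_1=\dots=\xi_n=1\}$. Hence $\rho[\mathbf{1}_C]=1$ for every event $C$ of probability $2^{-n}$, and so for every event of positive probability. By A2 and A3, $\rho$ is the essential supremum. ■

As a numerical illustration, let $\rho=CVaR_{1/2}$, and let $Y$ equal $1$ or $-3$ with equal probabilities. Comparing the four events $A$ gives $f(z)=(z+1)/2$ for $1\le z\le3$. With $d=3$, $\varepsilon=1/2$ and $c=0.58$, the three values in (3.7) are $2$, $2.03$ and $2.04$, so (3.2) holds.

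### 3.4 An alternating optimal policy with constant costs

The construction of Lemma 4 uses holding and backorder costs that change over time, and it produces a single reversal. For $CVaR_\alpha$ we can keep the costs constant and obtain any number of reversals.

**Theorem 4** *Let $\alpha\in(0,1)$ and let $N\ge1$ be an integer. There is a problem without a market, with $T=3N+1$, $k_t=h_t=1$, $c_t=0$, constant $b_t=b$ and demands taking at most two values each, that has the following property. The initial net loss is $0$, and the initial stock is random with support $\{0,1,\dots,2N-1,\,2N+\tfrac12\}$. Every policy minimizing $CVaR_\alpha[Z]$ orders in period $0$ when $y_0$ is an odd integer, and does not order when $y_0$ is an even integer.*

In the example, the threshold $\eta$ of (1.1) acts as a budget. Protection against later shortages is cheapest in lumps that cost 2, and the parity of $y_0$ decides whether the budget can be spent on such lumps without waste.

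**Proof.** Put

$$\sigma:=2N,\qquad R:=3N+1,\qquad L:=R+2N,\qquad\theta:=1-\frac{1}{16N}.$$

Choose $a,\pi>0$ with $a\le1/2$, $\pi<\alpha$ and $a+\pi<1-\alpha$. Let $y_0=\sigma+\frac12$ with probability $1-\pi$, and otherwise let $y_0$ be uniform on $\{0,\dots,\sigma-1\}$. The demands are:

- $D_0=\sigma$ with probability $\theta a/b$, and $D_0=0$ otherwise;
- $D_1=\sigma$;
- $D_{3j-1}=L$ and $D_{3j}=0$, for $j=1,\dots,N$;
- $D_{3j+1}=1$ with probability $2a/b$, and $D_{3j+1}=0$ otherwise, for $j=1,\dots,N$.

We show that every sufficiently large $b$ works. It is convenient to allow a setup to be paid for an empty order. This does not change any optimal value.

*Step 1: the limit $b\to\infty$.* Call the positive values of $D_0$ and $D_{3j+1}$ *rare*, and call the demand path without rare values *quiet*. A *plan* is a feasible sequence of setups and levels along the quiet path that incurs no backorders. Let $C$ be its cost, and put

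$$z_j:=\min\{1,x_{3j+1}\},\qquad z:=\sum_{j=1}^Nz_j,\qquad X:=\theta[\sigma-x_0]_++2N-2z.$$

For $i=0,1$, let $H_b^i(y,\eta)$ be the least value of $\mathbb{E}[Z-\eta]_+$ from the initial stock $y$ with $i$ setups in period 0. We claim that

$$\lim_{b\to\infty}H_b^i(y,\eta)=H^i(y,\eta):=\inf\big\{[C-\eta]_++aX\big\},\tag{3.10}$$

where the infimum is over plans from $y$ with $i$ setups in period 0.

For the upper bound, follow a plan until the first rare demand, and afterwards cover the largest possible demand in each period. Apart from the backorder cost at that first rare demand, all costs are bounded independently of $b$. The expectation of that backorder cost tends to $aX$, and the probability of the quiet path tends to one.

For the lower bound, take policies with bounded objective values along a sequence $b\to\infty$. Their costs and levels on the quiet path are bounded, and their backorders on that path are $O(1/b)$. Along a subsequence, their quiet path setups agree and their levels converge to those of a plan. If the first rare demand occurs in period $t$, then $[Z-\eta]_+\ge b[D_t-x_t]_+-|\eta|$. Adding these contributions to that of the quiet path gives a lower limit of at least $[C-\eta]_++aX$. This proves (3.10).

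All these functions are nonincreasing and 1-Lipschitz in $\eta$, so the convergence is locally uniform in $\eta$.

*Step 2: the cost of periods $2,\dots,T$.* A plan that omits the setup in some period $3j-1$ must carry $L$ units into that period, so it has $C\ge L$. In any other plan, periods $3j-1$, $3j$ and $3j+1$ together cost at least

$$1+\min\{3z_j,\,1+z_j\}=1+2z_j+\operatorname{dist}(z_j,\mathbb{Z}).$$

Indeed, either $z_j$ units are held for three periods, or there is a further setup and they are held for at least one period. In such a plan, periods $2,\dots,T$ cost at least

$$N+2z+\operatorname{dist}(z,\mathbb{Z}).\tag{3.11}$$

*Step 3: the optimal thresholds tend to $R$.* Put $H_b:=\min_iH_b^i$ and $H:=\min_iH^i$. Define

$$F_b(\eta):=\eta+(1-\alpha)^{-1}\mathbb{E}[H_b(y_0,\eta)],$$

and define $F$ from $H$ in the same way.

From $y=\sigma+\frac12$, periods 0 and 1 cost at least $\sigma+1$. By Step 2, every plan has $C\ge R+2z$, while $X=2N-2z$. There is a plan with $C=R$ and $z=0$. Hence $H(y,\eta)=2Na+R-\eta$ for $\eta\le R$. Using $[t]_+\ge at$, we also get $H(y,\eta)\ge2Na-a(\eta-R)$ for $\eta\ge R$. Therefore

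$$F(\eta)-F(R)\ge\begin{cases}(R-\eta)\left(\dfrac{1-\pi}{1-\alpha}-1\right),&\eta\le R,\\[2mm] (\eta-R)\left(1-\dfrac{a+\pi}{1-\alpha}\right),&\eta\ge R.\end{cases}$$

So $R$ is the unique minimizer of $F$. The minimizers of $F_b$ stay bounded, because $F_b(\eta)\ge\eta+(1-\alpha)^{-1}[-\eta]_+$. By Step 1 they all tend to $R$.

*Step 4: parity.* Let $y\in\{0,\dots,\sigma-1\}$ and $\eta=R$. Plans with $C\ge L$ have value at least $2N$, which exceeds $a(2N+\frac18)$. For the lower bounds below we may therefore use (3.11). Put $r:=\sigma-x_0$, and note that $(1-\theta)r\le\frac18$.

Consider plans with a setup in period 0. If $r\le0$, then $C-R\ge2z$ and the value is at least $2Na$. Equality holds for a plan with $x_0=\sigma$ and $z=0$. If $r>0$, a second setup is needed in period 1, so $C-R\ge1+2z-r$. The value is then at least

$$a(C-R)+aX\ge a\big(2N+1-(1-\theta)r\big)>2Na.$$

Thus $H^1(y,R)=2Na$.

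Consider plans without a setup in period 0, so that $r=\sigma-y$. If $y$ is even, order up to $\sigma$ in period 1, up to $L$ in each period $3j-1$, and up to $1$ in exactly $r/2$ of the periods $3j+1$. This gives $C=R$ and $X=2N-(1-\theta)r$. Hence $H^0(y,R)<2Na$.

If $y$ is odd, then $r$ is odd. Put $q:=2z-r$ and $e:=\operatorname{dist}(z,\mathbb{Z})$. Then

$$e\ge(1-|q|)/2,\qquad C-R\ge q+e,\qquad X\ge2N-q-\tfrac18.$$

We have $[q+e]_+-aq\ge a/4$ in every case. The left side is at least $a/2$ when $q\le-\frac12$, at least $ae\ge a/4$ when $|q|\le\frac12$, and at least $(1-a)q\ge\frac14$ when $q\ge\frac12$. Hence $H^0(y,R)\ge a(2N+\frac18)>2Na$.

*Step 5.* Take a policy that minimizes $CVaR_\alpha[Z]$, and let $\eta$ attain the minimum in (1.1) for its cost. Then $\eta$ minimizes $F_b$, and the policy minimizes $\mathbb{E}[Z-\eta]_+$ from every initial stock in the support. For large $b$, Steps 1, 3 and 4 give $H_b^0(y,\eta)<H_b^1(y,\eta)$ for even $y$, and the reverse strict inequality for odd $y$. The result follows. ■

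All initial states in Theorem 4 have the same wealth, so no wealth dependent $(s,S)$ rule is optimal there. By Corollary 1.2, allowing fair bets after each period makes a threshold rule optimal in period 0 of the same problem.

## References

[1] S. Ahmed, U. Çakmak, and A. Shapiro. Coherent risk measures in inventory problems. *European Journal of Operational Research*, 182:226–238, 2007.

[2] P. Artzner, F. Delbaen, J.-M. Eber, and D. Heath. Coherent measures of risk. *Mathematical Finance*, 9:203–228, 1999.

[3] N. Bäuerle and J. Ott. Markov decision processes with average-value-at-risk criteria. *Mathematical Methods of Operations Research*, 74:361–379, 2011.

[4] N. Bäuerle and U. Rieder. More risk-sensitive Markov decision processes. *Mathematics of Operations Research*, 39:105–120, 2014.

[5] M. Bouakiz and M. J. Sobel. Inventory control with an exponential utility criterion. *Operations Research*, 40:603–608, 1992.

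[6] X. Chen, M. Sim, D. Simchi-Levi, and P. Sun. Risk aversion in inventory management. *Operations Research*, 55:828–842, 2007.

[7] X. Chen and P. Sun. Optimal structural policies for ambiguity and risk averse inventory and pricing models. *SIAM Journal on Control and Optimization*, 50:133–146, 2012.

[8] G. Gallego and S. P. Sethi. $K$-convexity in $\mathbb{R}^n$. *Journal of Optimization Theory and Applications*, 127:71–88, 2005.

[9] M. Kupper and W. Schachermayer. Representation results for law invariant time consistent functions. *Mathematics and Financial Economics*, 2:189–210, 2009.

[10] S. Kusuoka. On law invariant coherent risk measures. *Advances in Mathematical Economics*, 3:83–95, 2001.

[11] A. Marthe, A. Garivier, and C. Vernade. Beyond average return in Markov decision processes. arXiv:2310.20266, 2023.

[12] X. Mu, L. Pomatto, P. Strack, and O. Tamuz. Monotone additive statistics. *Econometrica*, 92:995–1031, 2024.

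[13] Y.-K. Ng. Why do people buy lottery tickets? Choices involving risk and the indivisibility of expenditure. *Journal of Political Economy*, 73:530–535, 1965.

[14] J. W. Pratt. Risk aversion in the small and in the large. *Econometrica*, 32:122–136, 1964.

[15] R. T. Rockafellar and S. Uryasev. Conditional value-at-risk for general loss distributions. *Journal of Banking and Finance*, 26:1443–1471, 2002.

[16] R. Rogerson. Indivisible labor, lotteries and equilibrium. *Journal of Monetary Economics*, 21:3–16, 1988.

[17] H. Scarf. The optimality of $(S,s)$ policies in the dynamic inventory problem. In *Mathematical Methods in the Social Sciences*, K. J. Arrow, S. Karlin, and P. Suppes (Eds.), Stanford University Press, 1960.

[18] A. Shapiro. Time consistency of dynamic risk measures. *Operations Research Letters*, 40:436–439, 2012.

[19] A. Shapiro, D. Dentcheva, and A. Ruszczyński. *Lectures on Stochastic Programming: Modeling and Theory* (Third edition). SIAM, Philadelphia, 2021.

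[20] A. Shapiro and L. Xin. Time inconsistency of optimal policies of distributionally robust inventory models. *Operations Research*, 68:1576–1584, 2020.
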